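\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,array,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathbb F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\m}{{\rm m}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
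\DeclareMathOperator{\lev}{lev}
\allowdisplaybreaks

\begin{document}
\title{Robust Prescribed-time Stabilization and Cooperative Output Regulation by Non-oscillatory Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which constant parameter uncertainties a finite-dimensional linear prescribed-time controller can tolerate. The gains may grow at any rate, but they are assumed to be non-oscillatory, that is, to lie in a Hardy field. This covers all gains built from powers, exponentials and logarithms of $1/(T-t)$. Two classes of linear plants are treated: multivariable plants with independent rank-one parameters, and single-input plants with arbitrary analytic dependence on the parameters. For both classes, some controller brings the state and input to zero at time $T$ on an open set of parameters if and only if the plants have a common flat output. The criterion is then applied to prescribed-time cooperative output regulation (PTCOR) with prescribed-time internal stability. The agents are strictly proper, their measurements contain the outputs to be regulated, and a harmonic leader reaches them through a directed graph. A non-oscillatory regulator that withstands all small perturbations of these agents exists if and only if the input and measurement matrices of each agent have rank equal to its order, and its regulated output matrix has full row rank. None exists if a feedthrough matrix is also uncertain.
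\end{abstract}

\section{Introduction}
A central fact of output regulation is that it needs no exact model. A regulator with an internal model keeps working under all small changes of the plant matrices \cite{FW}. Cooperative output regulation carries the problem over to multi-agent systems (MASs) in which only some agents see the leader \cite{SH}. In both theories convergence is asymptotic.

Prescribed-time control obtains convergence at a chosen instant $T$ from gains that diverge there \cite{SWHK}. Linear designs are available for known linear plants \cite{HK,Zhou}, and designs with artificial delays cover every known controllable and observable plant \cite{ZF}. Robust designs typically assume matched or triangular uncertainty \cite{SWHK,KKK,ZS}. This leaves open whether such assumptions are required by the problem or only by the proofs.

Zuo, Zhu, Wang and Chen \cite{Zuo} raised the question of necessity for PTCOR. They arrived at a severe condition: the input and measurement matrices of each agent must have rank equal to its order. Their necessity statement concerns one feedback law and an exact model. Other laws stabilize integrator chains, which violate the condition \cite{HK}, so it might appear to be an artifact. We show that it is unavoidable for every linear law with non-oscillatory gains, once the classical robustness requirement is imposed.

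The known limitations of prescribed-time control concern other effects. The gains must be unbounded, and even nonintegrable \cite{Sha,AA}. Measurement noise can destroy convergence \cite{ALSHG}, and the standard linear design amplifies unmatched disturbances \cite{CU}. To our knowledge, no earlier result characterizes the constant uncertainties that can be tolerated when measurements are exact and the controller order and gain growth are unrestricted. Table~\ref{tab} gives a comparison. The contributions are as follows.

\begin{table*}[t]
\centering
\caption{Conditions for Prescribed-time Control with Diverging Gains}
\label{tab}
\begin{tabular}{p{2cm}p{4.3cm}p{4.8cm}p{4.8cm}}
\toprule
Work & Controllers & Uncertainty & Type of result\\
\midrule
\cite{SWHK,KKK,ZS} & Particular designs & Matched or triangular & Sufficient conditions\\
\cite{Zuo} & One law with gain $1/(T-t)$ & None & Rank condition for that law\\
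\cite{Sha,AA} & Linear, or of linear growth & None & Conditions on the size of the gains\\
\cite{ALSHG} & Algorithms with a fixed deadline & Measurement noise & Impossibility\\
This paper & All finite-dimensional linear laws with non-oscillatory gains & Independent rank-one parameters, or analytic parameters with one input & Sufficient and necessary condition for robustness on an open set\\
\bottomrule
\end{tabular}
\end{table*}

(1) We prove that robustness on an open set of parameters forces a common flat output. This holds for multivariable plants with independent rank-one parameters, which include every pattern of independently uncertain matrix entries, and for all analytic families of single-input plants.

(2) We prove the converse for every analytic family, with any number of inputs. Around each point of a dense open set of parameters there is a robust controller whose gains are Laurent polynomials in $1/(T-t)$.

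(3) For strictly proper agents, we characterize robust PTCOR by non-oscillatory linear feedback. The rank condition of \cite{Zuo} is necessary even for centralized controllers. Together with full row rank of the regulated output matrices, it is sufficient for a distributed one.

Section~\ref{sec:pf} states the problems and Section~\ref{sec:main} gives the criterion. Section~\ref{sec:nec} proves its necessity. Section~\ref{sec:stab} proves its sufficiency and treats PTCOR. Examples and conclusions follow in Sections~\ref{sec:ex} and \ref{sec:con}.

{\it Notations:} We write $\mu=1/(T-t)$, $\tau=\ln\mu$ and $\partial=d/dt$, so that $\dot\mu=\mu^2$. Limits and the symbols $O,o$ refer to $t\uparrow T$. The letter $\lambda$ is an indeterminate, and $\langle\cdot\rangle$ is the submodule generated by the listed components. A submodule of an $\R[\lambda]$-module is saturated if the quotient is torsion-free. In a finitely generated free module, saturated submodules are direct summands.

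\section{Problem Formulation}\label{sec:pf}
Consider a leader $\dot\upsilon_0=S_0\upsilon_0$ and $N$ agents
\begin{equation}\label{agents}
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_i\upsilon_0,\\
y_i&=C_i^\m x_i+D_i^\m u_i+F_i^\m\upsilon_0,\\
e_i&=\Pi_iy_i-R_i\upsilon_0,
\end{aligned}
\end{equation}
where $x_i\in\R^{n_i}$ and $n_i\ge1$. The matrices $\Pi_i$ and $R_i$ specify which measured quantities should follow which references. They are known, as is $S_0$, and $\Pi_i$ has full row rank. Agent $i$ receives information from node $j\in\{0,\dots,N\}$ when the weight $a_{ij}\ge0$ is positive.

\begin{ass}\label{ass}
The matrix $S_0$ is diagonalizable with eigenvalues on the imaginary axis. Every agent can be reached from node $0$ along a directed path.
\end{ass}

The underlying stabilization problem concerns a family
\begin{equation}\label{plant}
\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u,
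\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and $n\ge1$. The matrices are real-analytic in a constant parameter $\theta$, which ranges over a connected open set $\Theta\subset\R^\kappa$. A controller is a system of any finite order,
\begin{equation}\label{ctrl}
\dot z=A_c(t)z+B_c(t)y,\qquad u=C_c(t)z+D_c(t)y.
\end{equation}
Its gains are piecewise continuous on compact subintervals of $[0,T)$. Loops are always required to be well posed, meaning that $I-D_c(t)D$ has a locally bounded inverse.

\begin{definition}
A Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation. Controller \eqref{ctrl} is \emph{non-oscillatory} if the germs of its gains, as functions of $\tau$, lie in one Hardy field.
\end{definition}

\begin{remark}
The definition covers all gains obtained from functions meromorphic at $T$ by arithmetic operations, real powers, exponentials and logarithms \cite{DM}. In particular, it covers the linear designs of \cite{HK,Zhou,ZS,Zuo}.
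\end{remark}

\begin{definition}
Controller \eqref{ctrl} \emph{$T$-stabilizes} a plant if $x(t)\to0$ and $u(t)\to0$ for every initial state $(x(0),z(0))$.
\end{definition}

For \eqref{agents}, we allow any controller of the form \eqref{ctrl} with input $(\upsilon_0,y_1,\dots,y_N)$ and with gains also defined for $t\ge T$.

\begin{definition}\label{def:ptcor}
The controller achieves PTCOR if the following hold for all initial states.
\begin{enumerate}
\item The closed-loop state has a limit at $T$. With the solution continued from this limit, all states and inputs are bounded on $[0,\infty)$.
\item For every $i$, $e_i(t)=0$ for $t\ge T$.
\item If $\upsilon_0=0$, then $x_i(T)=0$ for every $i$.
\end{enumerate}
It achieves \emph{robust} PTCOR if it does so for all $(A_i,B_i,E_i,C_i^\m,F_i^\m)$ in a neighborhood of their nominal values.
\end{definition}

The third requirement is the prescribed-time form of internal stability. The design of \cite{Zuo} also imposes it, by driving the state to its steady-state value.

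\section{Sufficient and Necessary Condition}\label{sec:main}
For a real polynomial matrix $Q=[Q_u\ \ Q_y]$ of size $m\times(m+p)$, put
\begin{equation}\label{Sigma}
\Sigma_\theta(\lambda)=\begin{bmatrix}\lambda I-A(\theta)&-B(\theta)\\ Q_yC(\theta)&Q_u+Q_yD(\theta)\end{bmatrix}.
\end{equation}
The signal $\xi=Q(\partial)\col(u,y)$ is a flat output \cite{FLMR} of the plant $\theta$ when $\det\Sigma_\theta$ is a nonzero constant. Equivalently, $x$ and $u$ are linear combinations of finitely many derivatives of $\xi$.

\begin{definition}
The family \eqref{plant} has a \emph{common flat output} if there is a $Q$, independent of $\theta$, such that $\det\Sigma_\theta(\lambda)$ is independent of $\lambda$ for every $\theta$ and is nonzero for some $\theta$.
\end{definition}

The formulas that recover $x$ and $u$ from $\xi$ may depend on $\theta$. For example, the first state of a strict-feedback system, if measured, is a common flat output. We consider two classes of families.

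\emph{Class S:} $m=1$, with arbitrary analytic dependence on $\theta$.

\emph{Class R:} $m$ and $p$ are arbitrary, and
\begin{equation}\label{rankone}
\begin{bmatrix}A(\theta)&B(\theta)\\C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A&B\\C&D\end{bmatrix}
+\begin{bmatrix}B_w\\D_w\end{bmatrix}\diag(\theta)\,[C_\sigma\ \ D_\sigma].
\end{equation}
Each parameter thus multiplies a matrix of rank at most one. This includes any set of independently uncertain entries, and any number of independent full uncertainty blocks that enter affinely.

\begin{theorem}\label{thm:main}
For a family of Class S or Class R, the following are equivalent.
\begin{enumerate}
\item[(i)] Some non-oscillatory controller $T$-stabilizes every plant in a nonempty open subset of $\Theta$.
\item[(ii)] The family has a common flat output.
\item[(iii)] Every nonempty open subset of $\Theta$ contains a nonempty open set on which one strictly proper controller, with gains in $\R[\mu,\mu^{-1}]$, gives $(x,z,u)=O(e^{-c\mu})$ with $c=c(\theta)>0$.
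\end{enumerate}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) hold for every analytic family. For (i)$\Rightarrow$(ii), convergence of $x$ alone suffices in Class S, and also in Class R if, for each $i$, row $i$ of $C_\sigma$ or row $i$ of $D_\sigma$ is zero.
\end{theorem}

The implication (iii)$\Rightarrow$(i) is immediate. The other two are proved in Sections~\ref{sec:nec} and \ref{sec:design}. We first derive the consequence needed for PTCOR.

\begin{corollary}\label{cor:rank}
Fix $A,B,C$ and a non-oscillatory controller.
\begin{enumerate}
\item[(a)] Suppose that $x\to0$ along all closed-loop solutions for every plant $(A,GB,C,0)$ with $G$ near $I_n$. Then $\rank B=\rank C=n$.
\item[(b)] There is no nonempty open set of matrices $D$ such that $x\to0$ along all closed-loop solutions for every plant $(A,B,C,D)$.
\end{enumerate}
\end{corollary}

\proofnow
Both families are of Class R with $C_\sigma=0$. In either case, convergence on an open set gives a common flat output $Q$.

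(a) Define a polynomial in $\lambda$ and an $n\times n$ matrix $Y$ by
\[
\varphi(\lambda,Y)=\det\begin{bmatrix}Y&-B\\Q_yC&Q_u\end{bmatrix}.
\]
Then $\det\Sigma=\det G\cdot\varphi(\lambda,G^{-1}(\lambda I-A))$. Hence the polynomial $\varphi(\lambda,X(\lambda I-A))$ is nonzero and independent of $\lambda$. Each of its homogeneous parts in $X$ is then independent of $\lambda$.

Suppose that the part of $\varphi$ of degree $k$ in $Y$ is nonzero, with leading term $\lambda^d\varphi_{kd}(Y)$. After the substitution its leading term is $\lambda^{d+k}\varphi_{kd}(X)$, so $d=k=0$. Therefore $\varphi$ is a nonzero constant. Setting $Y=0$ gives both ranks.

(b) We have
\[
\det\Sigma=\det(\lambda I-A)\det\big(Q_u+Q_y[D+C(\lambda I-A)^{-1}B]\big).
\]
Thus $\det(Q_u+Q_yY)$ is a nonzero polynomial. Let $\lambda^d\varphi_d(Y)$ be its leading term. For the dense set of $D$ with $\varphi_d(D)\ne0$, the degree of $\det\Sigma$ is $n+d>0$. This is a contradiction.
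\eproof

\section{Prescribed-time Stabilization by Non-oscillatory Feedback}\label{sec:nec}
This section proves (i)$\Rightarrow$(ii). We first construct a transfer calculus for the time-varying loop. It has a notion of smallness near $T$ that detects solutions which fail to converge.

\subsection{Transfer Calculus near the Prescribed Time}
Fix a non-oscillatory controller and a maximal Hardy field $\K$ containing its gains. Put $\delta=d/d\tau$, so that $\partial=\mu\delta$.

We use the following standard facts \cite{ADH}. The field $\K$ contains $\R$ and all real powers of $\mu$. Its elements have eventually constant sign and have limits in $[-\infty,\infty]$. Consequently $\delta f\to0$ for bounded $f\in\K$, and $f=O(\mu^a)$ implies $\delta f=O(\mu^a)$. We also use one deep result, due to Aschenbrenner, van den Dries and van der Hoeven.

\smallskip
\emph{Intermediate value theorem} \cite[Theorem A]{ADH}: Let $P$ be a differential polynomial in one unknown over a maximal Hardy field $\K$. If $f<g$ in $\K$ and $P(f),P(g)$ have opposite signs, then $P(\eta)=0$ for some $\eta\in\K$ with $f<\eta<g$.
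\smallskip

The ring $\D=\K[\delta]$ of differential operators is left and right Euclidean. It has a skew field of fractions $\F$, in which finitely many elements always have a common right denominator.

Let $\D_0$ consist of the operators whose coefficients are $O(\mu^\epsilon)$ for every $\epsilon>0$. Let $\D_-$ consist of those whose coefficients are $O(\mu^{-\epsilon})$ for some $\epsilon>0$. Then $\D_-$ is an ideal of $\D_0$. The quotient is a ring of differential operators over a field, so it has no zero divisors. Call the elements of $\D_0\setminus\D_-$ \emph{primitive}. Products of primitive operators are primitive.

Coefficients may be written on either side of the powers of $\delta$. This affects neither the classes above nor boundedness of the coefficients, and bounded coefficients keep their limits. A nonzero tuple of operators can therefore be divided, on either side, by its eventually largest coefficient on that side. The result has bounded coefficients, not all tending to zero. We call such a tuple \emph{normalized}. Define
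\[
\begin{aligned}
\cO&=\{P\ell^{-1}:P\in\D_0,\ \ell\text{ primitive}\},\\
\cI&=\{P\ell^{-1}:P\in\D_-,\ \ell\text{ primitive}\}.
\end{aligned}
\]
We write $X\equiv Y$ when $X-Y\in\cI$.

\begin{lemma}\label{lem:ring}
\begin{enumerate}
\item[(a)] $\cO$ is a ring, $\cI$ is an ideal of $\cO$, and $\cI\cap\D=\D_-$.
\item[(b)] For $0\ne X\in\F$, we have $X\notin\cI$ if and only if $X^{-1}\in\cO$.
\item[(c)] Conjugation by $\partial$ preserves $\cO$ and $\cI$. If $r$ is a proper real rational function, then $r(\partial)\equiv r(\infty)$.
\end{enumerate}
\end{lemma}

\proofnow
(a) Let $\ell$ be primitive and $P\in\D_0$. Write $\ell^{-1}P=P'\ell'^{-1}$ with $(P',\ell')$ normalized, so that $P\ell'=\ell P'$. If $\ell'\in\D_-$, the right side is primitive and the left side is not. Hence $\ell'$ is primitive, and $P'$ is primitive exactly when $P$ is. This exchange rule supplies primitive common denominators. It also shows that $\cO$ is closed under products and that $\cI$ is an ideal.

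If $0\ne P\in\cI\cap\D$, then $P\ell\in\D_-$ for some primitive $\ell$. Write $P=fP_1$ with $f\in\K$ and $P_1$ primitive. Since $P_1\ell$ is primitive, $f\in\D_-$, and so $P\in\D_-$.

(b) Write $X=P\ell^{-1}$ with $(P,\ell)$ normalized. If $P$ is primitive, then $X^{-1}\in\cO$. Otherwise $X\in\cI$. The two conclusions exclude each other because $1\notin\cI$.

(c) The operator $\delta$ is a unit of $\cO$, and $\mu^{-1}\delta\mu=\delta+1$. This gives the first claim. Also $\partial^{-1}=\delta^{-1}\mu^{-1}\in\cI$. Finally, $r(\partial)$ is a ratio of polynomials in $\partial^{-1}$ with denominator in $1+\cI$, and such a denominator is a unit by (b).
\eproof

We may let the unknowns $x,u,y,z$ in \eqref{plant}--\eqref{ctrl} take values in $\F$, and add forcing terms to the equations. There is then exactly one solution. Indeed, eliminating $u$ and $y$ leaves a square matrix $\partial I-\mathcal A$, with $\mathcal A$ over $\K$. It has no nonzero null column, as is seen by clearing denominators and comparing orders.

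\begin{lemma}\label{lem:obs}
Suppose that the plant is $T$-stabilized. Consider a closed-loop solution over $\F$ whose forcing terms all belong to $\D\partial$. If $h\col(x,u)\equiv a$ for a real row $h$ and a real number $a$, then $a=0$. If $h$ involves only $x$, convergence of $x$ suffices.
\end{lemma}

\proofnow
Write the equations as $LX=P\partial$, with $L,P$ over $\D$ and $X=\col(x,u,y,z)$. Pad $h$ with zeros. Let $X=Y\ell^{-1}$, with $Y$ over $\D$ and $\ell$ normalized. Then $LY=P\partial\ell$. By Lemma~\ref{lem:ring}(a), the coefficients of $hY-a\ell$ are $O(\mu^{-2\epsilon})$ for some $\epsilon>0$.

The limits of the coefficients of $\ell$ define a nonzero real polynomial $\bar\ell$. Decrease $\epsilon$ so that $\bar\ell(\epsilon)\ne0$. Applying $\ell$ to the germs $\pm\mu^\epsilon$ gives $\pm(\bar\ell(\epsilon)+o(1))\mu^\epsilon$. The intermediate value theorem therefore gives $\eta\in\K$ with $\ell(\eta)=1$ and $|\eta|<\mu^\epsilon$. All $\delta^k\eta$ are $O(\mu^\epsilon)$.

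The column of germs $\chi=Y(\eta)$ satisfies
\[
L(\chi)=P(\partial(1))=0,\qquad h\chi=a+O(\mu^{-\epsilon}).
\]
It is an unforced closed-loop solution near $T$, and it extends back to $t=0$. Hence $a=0$.
\eproof

A plant whose state tends to zero along all closed-loop solutions is controllable and observable. An uncontrollable mode cannot vanish at $T$. A nonzero unobservable initial state, with $z(0)=0$, produces $u=0$ and cannot vanish either.

\subsection{Multivariable Plants}
\begin{proposition}\label{prop:R}
In Class R, (i) implies (ii).
\end{proposition}

\proofnow
Add an input $w$ and an output $\sigma$ to the plant:
\begin{equation}\label{ports}
\begin{aligned}
\dot x&=A(\theta)x+B(\theta)u+B_ww,\\
y&=C(\theta)x+D(\theta)u+D_ww,\\
\sigma&=C_\sigma x+D_\sigma u.
\end{aligned}
\end{equation}
Let $\Gamma(\theta)\in\F^{\kappa\times\kappa}$ be the closed-loop map from $w$ to $\sigma$.

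\emph{Step 1: Ordering the parameters.}
Increasing $\theta_j$ by $c$ amounts to adding $c\sigma_j$ to $w_j$. The maps $\Gamma$ and $\Gamma'$ before and after this change therefore satisfy
\begin{equation}\label{resolvent}
\Gamma'_{ih}-\Gamma_{ih}=c\,\Gamma_{ij}\Gamma'_{jh}.
\end{equation}
Color each $\theta$ by recording, for every entry of $\Gamma(\theta)$, whether it lies in $\cI$, in $\cO\setminus\cI$, or outside $\cO$. There are at most $3^{\kappa^2}$ colors.

In the open set of (i), take a grid with $g>\kappa3^{\kappa^2}$ points per side. It has $\kappa g^{\kappa-1}$ lines parallel to the axes. On each line at most $3^{\kappa^2}$ points are alone in their color. Hence some grid point has another point of its color on each of its $\kappa$ lines. Translate this point to $\theta=0$, and write $A,B,C,D,\Gamma$ for the values there.

By Lemma~\ref{lem:ring}(b), a product of two elements outside $\cI$ is outside $\cI$. It is outside $\cO$ if, in addition, one factor is. Apply \eqref{resolvent} with $\Gamma'$ of the same color as $\Gamma$. If $\Gamma_{ij},\Gamma_{jh}\notin\cI$, we obtain $\Gamma_{ih}\notin\cI$. If one of the two is also outside $\cO$, we obtain $\Gamma_{ih}\notin\cO$. Moreover $\Gamma_{jj}\in\cO$, since otherwise \eqref{resolvent} would give $c=\Gamma_{jj}^{-1}-(\Gamma'_{jj})^{-1}\in\cI$.

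Write $j\preceq i$ if $i=j$ or $\Gamma_{ij}\notin\cI$. This is a preorder. If $i$ and $j$ are equivalent, then $\Gamma_{ij}\in\cO$, because $\Gamma_{ii}\in\cO$. Number the equivalence classes in a linear order extending $\preceq$, and call the number of the class of $i$ its level, $\lev i$. Then
\begin{equation}\label{levels}
\Gamma_{ij}\in\cI\ \text{ if }\lev i<\lev j,\qquad
\Gamma_{ij}\in\cO\ \text{ if }\lev i=\lev j.
\end{equation}

\emph{Step 2: Constraints on the plant.}
Fix a level $l$. A superscript $l$ denotes the components of a vector on that level. Let $\mathcal X_l$ be the space of real pairs $(x_0,w_0)$ that start an infinite sequence with
\begin{equation}\label{seqX}
x_{k+1}=Ax_k+B_ww_k,\qquad Cx_k+D_ww_k=0,
\end{equation}
where every $w_k$ is supported on levels $\ge l$. Let $\mathcal Y_l$ be the space of pairs of real rows $(\psi_0,\zeta_0)$ that start an infinite sequence with
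\begin{equation}\label{seqY}
\psi_{k+1}=\psi_kA+\zeta_kC_\sigma,\qquad \psi_kB+\zeta_kD_\sigma=0,
\end{equation}
where every $\zeta_k$ is supported on levels $\le l$. We claim that all such pairs satisfy:
\begin{enumerate}
\item[(C1)] $\psi_0x_0=0$;
\item[(C2)] $(\psi_0B_w)_j=0$ if $\lev j>l$, or if $\lev j=l$ and $\zeta_0^l=0$;
\item[(C3)] $(C_\sigma x_0)_i=0$ if $\lev i<l$, or if $\lev i=l$ and $w_0^l=0$.
\end{enumerate}

For $k\ge1$ we may take $w_k$ to be a fixed linear function of $x_k$, and $\zeta_k$ a fixed linear function of $\psi_k$. The generating series $\sum_kx_k\lambda^{-k}$ and its three analogues are then proper rational functions. Let $x^*,w^*,\psi^*,\zeta^*$ be their values at $\lambda=\partial$. They are congruent to $x_0,w_0,\psi_0,\zeta_0$.

By \eqref{seqY}, $\psi^*(\partial I-A)=\partial\psi_0+\zeta^*C_\sigma$ and $\psi^*B=-\zeta^*D_\sigma$. Multiply the state equation by $\psi^*$. The closed-loop response $x$ to any $w$ is seen to satisfy
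\begin{equation}\label{left}
\psi_0x=\partial^{-1}(\psi^*B_w-\zeta^*\Gamma)w.
\end{equation}
Take $j$ as in (C2), and let $w$ have $\partial$ in position $j$ and zeros elsewhere. By \eqref{levels}, $(\zeta^*\Gamma)_j\in\cI$. Thus \eqref{left} and Lemma~\ref{lem:ring}(c) give $\psi_0x\equiv(\psi_0B_w)_j$. Lemma~\ref{lem:obs} proves (C2).

By \eqref{seqX}, $\partial x^*=Ax^*+B_ww^*+x_0\partial$ and $Cx^*+D_ww^*=0$. So $x=x^*$, with $u,y,z$ zero, solves the closed loop with input $w^*$ and the additional state forcing $x_0\partial$. Subtract the response to $w^*$ alone, whose state we call $x^\circ$. The difference is a solution with the single forcing term $x_0\partial$. Its state and output are
\[
x=x^*-x^\circ,\qquad \sigma=C_\sigma x^*-\Gamma w^*.
\]
Equations \eqref{levels} and \eqref{left} give $\psi_0x^\circ\in\cI$, so $\psi_0x\equiv\psi_0x_0$. For $i$ as in (C3), \eqref{levels} gives $\sigma_i\equiv(C_\sigma x_0)_i$. Lemma~\ref{lem:obs} proves (C1) and (C3).

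Only (C3) uses convergence of $u$. It does not need it if row $i$ of $D_\sigma$ is zero, and it is trivial if row $i$ of $C_\sigma$ is zero.

\emph{Step 3: A constant matrix for each level.}
By (C3) and (C2), the assignments $w_0^l\mapsto(C_\sigma x_0)^l$ and $\zeta_0^l\mapsto(\psi_0B_w)^l$ are well-defined linear maps on subspaces. Applying (C1) to shifted sequences gives
\[
0=\psi_1x_0-\psi_0x_1=\zeta_0^l(C_\sigma x_0)^l-(\psi_0B_w)^lw_0^l.
\]
In bases adapted to the two subspaces, the maps prescribe some columns and some rows of a matrix. The last identity says that these agree where they overlap. Hence there is a real $\kappa\times\kappa$ matrix $G_l$, supported on the diagonal block of level $l$, such that
\begin{equation}\label{Gl}
\begin{aligned}
G_lw_0&=C_\sigma x_0&&\text{on levels }\le l,\\
\zeta_0G_l&=\psi_0B_w&&\text{on levels }\ge l,
\end{aligned}
\end{equation}
for all pairs in $\mathcal X_l$ and $\mathcal Y_l$.

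\emph{Step 4: Signals computable from $u$ and $y$.}
Let $\cM$ be the $\R[\lambda]$-module generated by symbols $x,u,w$, subject to $\lambda x=Ax+Bu+B_ww$. Define $y$ and $\sigma$ by \eqref{ports}, and put
\[
\cN=\langle u,y\rangle,\quad \cM_l=\cM/\langle w_j:\lev j<l\rangle,\quad \bar\cM=\cM/\langle w\rangle.
\]
By controllability, $\cM_l$ is free and $\bar\cM$ is free of rank $m$. By observability, $\cN$ maps onto $\bar\cM$.

Let $\tilde\sigma$ be $\sigma-G_lw$ with the components of level $>l$ replaced by zero. Let $\cL_l\subset\cM_l$ be generated by $\tilde\sigma$ and by all $\psi_0x$ with $(\psi_0,\zeta_0)\in\mathcal Y_l$. We establish three properties.

\emph{First, $\cL_l$ lies in the image of $\cN$.} Let $f$ be any real-linear functional on $\cM_l$ that vanishes on this image. The sequence $x_k=f(\lambda^kx)$, $w_k=f(\lambda^kw)$ satisfies \eqref{seqX}. By (C1) and \eqref{Gl}, $f$ vanishes on each generator of $\cL_l$. Since $f$ was arbitrary, the generators lie in the image of $\cN$.

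\emph{Second, $\cL_l$ maps injectively into $\bar\cM$.} In $\cM_l$, equations \eqref{seqY} and \eqref{Gl} give $\lambda\psi_0x=\psi_1x-\zeta_0\tilde\sigma$. Thus $\cL_l/\langle\tilde\sigma\rangle$ has finite real dimension and is a torsion module. As $\cM_l$ is torsion-free, it suffices to prove injectivity on $\langle\tilde\sigma\rangle$.

Suppose that $\zeta(\lambda)\tilde\sigma$ maps to zero, where $\zeta$ is a polynomial row supported on levels $\le l$. Then some polynomial row $\psi$ satisfies
\[
\zeta C_\sigma=\psi(\lambda I-A),\qquad \zeta D_\sigma=-\psi B.
\]
The coefficients of $(\psi,\zeta)$, read from the highest power down and followed by zeros, satisfy \eqref{seqY}. Each coefficient pair therefore lies in $\mathcal Y_l$. By \eqref{Gl}, $\zeta\tilde\sigma=(\psi B_w-\zeta G_l)w=0$ in $\cM_l$.

\emph{Third, the image $\bar\cL_l$ of $\cL_l$ is the saturation of $\langle\sigma_i:\lev i\le l\rangle$ in $\bar\cM$.} The torsion statement above gives one inclusion. If $\alpha x+\beta u$ lies in the saturation, then
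\[
\alpha=\psi(\lambda I-A)-\zeta C_\sigma,\qquad \beta=-\psi B-\zeta D_\sigma
\]
for rational rows $\psi,\zeta$, with $\zeta$ supported on levels $\le l$. Removing their polynomial parts changes $\alpha x+\beta u$ by an element of $\bar\cL_l$. So we may take $(\psi,\zeta)=\sum_{k\ge0}(\psi_k,\zeta_k)\lambda^{-k-1}$. Since $\alpha$ and $\beta$ are polynomial, comparison of coefficients gives \eqref{seqY}, $\alpha=\psi_0$ and $\beta=0$. Hence the element belongs to $\bar\cL_l$.

\emph{Step 5: The flat output.}
Since $\mathcal Y_l\subset\mathcal Y_{l+1}$, the projection $\cM_l\to\cM_{l+1}$ maps $\cL_l$ into $\cL_{l+1}$. Choose a basis of $\bar\cM$ adapted to the chain of saturated submodules $\bar\cL_1\subset\bar\cL_2\subset\cdots$. Lift each basis element introduced at level $l$ to an element of $\cN$ whose class in $\cM_l$ lies in $\cL_l$. The first property makes this possible. Lift the remaining basis elements to $\cN$ arbitrarily. The lifts form a column $\xi=Q(\lambda)\col(u,y)$, and $\xi,w$ generate $\cM$.

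The lifts introduced at levels $\le l$ have classes in $\cL_l$. They generate $\cL_l$, because $\cL_l\to\bar\cL_l$ is an isomorphism. In particular they generate $\tilde\sigma$ in $\cM_l$. It follows that, in $\cM$,
\[
\sigma=P_1(\lambda)\xi+P_2(\lambda)w,
\]
where $P_2$ is block triangular, with the constant diagonal blocks found in Step 3.

The plant $\theta$ is obtained by imposing $w=\diag(\theta)\sigma$. Imposing also $\xi=0$ gives $(I-\diag(\theta)P_2)w=0$. For small $\theta$ this matrix is unimodular, so $w=0$ and the quotient module is zero. This quotient is the module presented by $\Sigma_\theta$. Thus $\det\Sigma_\theta$ is a nonzero constant for small $\theta$. By analyticity it is independent of $\lambda$ throughout $\Theta$.
\eproof

\begin{remark}
The spaces in Step 2 are the output-nulling spaces of geometric control and their duals. Conditions like (C1) occur in almost disturbance decoupling \cite{Wil}. Step 1 was suggested by a commutative fact: limits of vectors of principal minors of complex matrices are again such vectors \cite{LS}.
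\end{remark}

\subsection{Single-input Plants}
With one input, no structure of the uncertainty is needed.

\begin{proposition}\label{prop:S}
Let $m=1$. Each non-oscillatory controller determines at most $p+1$ polynomial rows $Q$ with the following property. If the state of a plant of any order tends to zero along all closed-loop solutions, then one of these rows gives a flat output of that plant.
\end{proposition}

\proofnow
For such a plant, put $\chi=\det(\lambda I-A)$ and
\[
M=\col\big(\chi,\ C\adj(\lambda I-A)B+\chi D\big).
\]
Then $\det\Sigma=QM$. For any $\xi\in\F$, the plant equations are solved by $x=\adj(\partial I-A)B\xi$ and $\col(u,y)=M(\partial)\xi$. By controllability, $\xi$ is a real linear function of this $x$.

For a polynomial column $f=\col(f_u,f_y)$, define
\[
L_f=f_u(\partial)-\big[C_c(\partial I-A_c)^{-1}B_c+D_c\big]f_y(\partial)\in\F.
\]
Uniqueness of closed-loop solutions over $\F$ gives $L_M\ne0$. Consider the real vector spaces
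\[
W=\{f:L_f\in L_M\cO\},\qquad W^-=\{f:L_f\in L_M\cI\},
\]
and write $W(0),W^-(0)$ for their values at $\lambda=0$. We claim that
\begin{equation}\label{notin}
M(0)\notin W^-(0).
\end{equation}
Otherwise $M-\lambda f\in W^-$ for some polynomial column $f$, and then $\xi=L_M^{-1}L_f\partial\equiv1$. The pair $M(\partial)\xi-f(\partial)\partial$ satisfies the controller equations. So $\xi$ defines a closed-loop solution with forcing in $\D\partial$, contrary to Lemma~\ref{lem:obs}.

Let $U$ and $U^-$ be the $\R[\lambda]$-modules generated by $W$ and $W^-$. Both are saturated. To see this, suppose that $\phi f=\sum_jc_jf_j$, where $\phi\ne0$ is a polynomial and all $f_j$ lie in $W$, or all lie in $W^-$. Divide with remainder, $c_j=\phi a_j+r_j$. The polynomial column $f-\sum_ja_jf_j=\sum_jf_jr_j/\phi$ lies in $W^-$ by Lemma~\ref{lem:ring}(c), as required. Consequently $\rank U=\dim W(0)$ and $\rank U^-=\dim W^-(0)$.

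Choose $f_1,\dots,f_b\in W$ whose values at $0$ form a basis of $W(0)/W^-(0)$. Every $f\in W$ can be written as
\[
f=\textstyle\sum_jc_jf_j+f^-+\lambda f',\qquad c_j\in\R,\quad f^-\in W^-.
\]
Here $\lambda f'\in W$, so $f'\in W^-$. The $f_j$ thus generate the free module $U/U^-$ of rank $b$, and form a basis of it. Since $U$ is a direct summand, their coordinate functionals extend to polynomial rows $Q_1,\dots,Q_b$. These rows take constant values on $W$. By \eqref{notin}, some $Q_jM$ is nonzero.

The rows can be chosen to depend only on the set $L_M\cO$. If two plants give different sets, Lemma~\ref{lem:ring}(b) shows that the space $W$ of one lies in the space $W^-$ of the other. The numbers $b$ for the different sets therefore sum to at most $\dim\R^{p+1}$.
\eproof

Under (i), one of these finitely many rows gives a flat output on a set of parameters of positive measure. The coefficients of positive powers of $\lambda$ in $\det\Sigma_\theta$ are analytic and vanish on that set. They vanish on all of $\Theta$, which proves (i)$\Rightarrow$(ii) in Class S.

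\section{Stability Analysis}\label{sec:stab}
\subsection{Stabilization from a Common Flat Output}\label{sec:design}
The ideal feedback $\xi=0$ would make all signals vanish. We replace its $m$ equations by dynamic loops, one at a time, with each loop faster than the previous ones. This adapts sequential loop closing \cite{May} and the gain scaling of \cite{KKK,ZS}.

\begin{proposition}
For every analytic family, (ii) implies (iii).
\end{proposition}

\proofnow
Let $\mathbb E$ be the field of fractions of the real-analytic functions on $\Theta$. We use left modules over the ring $\mathbb E(\mu)[\partial]$, with $\dot\mu=\mu^2$. Only finitely many elements of $\mathbb E$ will be needed. We shrink the given open set whenever necessary to avoid their zeros and poles. Degrees in $\mu$ are then independent of $\theta$.

Call a module \emph{contracting} on an open set if it has a finite basis $\eta$ over $\mathbb E(\mu)$ such that
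\begin{equation}\label{contract}
\dot\eta=Z\eta,\qquad Z+Z^{\top}\le-c\mu^2I.
\end{equation}
The inequality is required for each $\theta$ in the set, some $c=c(\theta)>0$, and all sufficiently large $\mu$. The zero module is contracting.

Suppose that $j$ inputs have been assigned to strictly proper controllers driven by $(u,y)$. Let $\mathcal P_j$ be the module generated by all states and inputs, subject to the plant and controller equations. It describes a state-space system with $m-j$ free inputs, so it has rank $m-j$. We arrange inductively that
\begin{equation}\label{induct}
\mathcal P_j/\langle\xi_{j+1},\dots,\xi_m\rangle\ \text{ is contracting}
\end{equation}
on a nonempty open set. For $j=0$ the quotient is zero by (ii).

Assume \eqref{induct} with $j<m$. Put $v=\xi_{j+1}$ and $\mathcal P=\mathcal P_j/\langle\xi_{j+2},\dots,\xi_m\rangle$. This module has rank at least one, so its dimension over $\mathbb E(\mu)$ is infinite. Lift the basis $\eta$ of $\mathcal P/\langle v\rangle$ to $\mathcal P$. Then $\eta,v,\dot v,\dots$ is a basis of $\mathcal P$, and $\dot\eta-Z\eta$ is a combination of derivatives of $v$. A highest term $\beta_kv^{(k)}$ with $k\ge1$ is removed by replacing $\eta$ with $\eta-\beta_kv^{(k-1)}$. We may therefore assume that
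\[
\dot\eta=Z\eta+\beta v.
\]

The states and the derivatives of the free inputs span $\mathcal P$. So the derivatives of some free input $u_i$ span an infinite-dimensional space. One of them has the form
\[
u_i^{(s)}=h\eta+\textstyle\sum_{k=0}^\rho a_kv^{(k)},\qquad \rho\ge1,\quad a_\rho\ne0.
\]
Let $\alpha(\theta)\mu^d$ be the leading term of $a_\rho$. Fix a point $\theta_0$ of the current open set, and put $\omega=\mu^{-d}u_i^{(s)}/\alpha(\theta_0)$. The coefficient of $v^{(\rho+k)}$ in $\omega^{(k)}$ tends to $b=\alpha(\theta)/\alpha(\theta_0)$.

Let $r=\rho+\deg Q$. Choose an integer $a\ge1$ such that $\beta$ and all coefficients of $\omega,\dots,\omega^{(r)}$ in the above basis are $O(\mu^a)$. With $\gamma=\mu^{2a}$ and a constant $\epsilon>0$, close the loop by
\begin{equation}\label{loop}
\sum_{k=0}^r\binom rk\Big(\frac\epsilon\gamma\Big)^k\omega^{(k)}
+\sum_{k=0}^{\rho-1}\binom\rho k\gamma^{\rho-k}v^{(k)}=0.
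\end{equation}

As an equation in $(u,y)$, \eqref{loop} does not involve $\theta$. Its only term of highest order $q=r+s$ is $u_i^{(q)}$, with a monomial coefficient. Divide by that coefficient and move the other coefficients to the right of $\partial$. This gives
\[
\partial^qu_i=\textstyle\sum_{k<q}\partial^k\big(g_k\col(u,y)\big)
\]
with rows $g_k$ over $\R[\mu,\mu^{-1}]$. A strictly proper realization is
\[
u_i=z_1,\qquad \dot z_k=z_{k+1}+g_{q-k}\col(u,y),\quad 1\le k\le q,
\]
with $z_{q+1}=0$. No measurement is differentiated. The $z_k$ are combinations of derivatives of $(u,y)$, so $\mathcal P_{j+1}$ is the quotient of $\mathcal P_j$ by \eqref{loop}.

The quotient of $\mathcal P$ by \eqref{loop} has a basis consisting of $\eta$ and $\zeta_k=\gamma^{-k}v^{(k)}$, $0\le k<\rho+r$. We have $\dot\zeta_k=\gamma\zeta_{k+1}-2ak\mu\zeta_k$. Dividing \eqref{loop} by $\gamma^\rho$ expresses $\zeta_{\rho+r}$ in this basis. The lower-order terms of the $\omega^{(k)}$ contribute coefficients $O(\mu^a/\gamma)$. Hence
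\begin{equation}\label{twoscale}
\begin{aligned}
\dot\eta&=Z\eta+O(\mu^a)\zeta,\\
\dot\zeta&=\gamma(J_b+o(1))\zeta+O(\mu^a)\eta,
\end{aligned}
\end{equation}
where $J_b$ is the companion matrix of
\[
b(1+\epsilon\lambda)^r\lambda^\rho+(\lambda+1)^\rho-\lambda^\rho.
\]
For $b=1$ and $\epsilon\to0$, $\rho$ roots tend to $-1$, and the other $r$ roots satisfy $\epsilon\lambda\to-1$. Fix $\epsilon$ so that $J_1$ is Hurwitz. After a constant change of the basis $\zeta$, we have $J_b+J_b^\top<0$ for all $\theta$ near $\theta_0$.

The symmetric part of the matrix in \eqref{twoscale} now has diagonal blocks at most $-c\mu^2I$ and $-c\mu^{2a}I$, for some $c>0$. Its off-diagonal blocks are $O(\mu^a)$, which is small compared with the geometric mean $\mu^{a+1}$. Thus \eqref{contract} holds, and the induction is complete.

For $j=m$ the whole closed loop is contracting, so its basis is $O(e^{-c\mu/2})$ along solutions. Every closed-loop signal is a combination of this basis with coefficients rational in $\mu$. This proves (iii), and completes the proof of Theorem~\ref{thm:main}.
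\eproof

\subsection{Robust PTCOR with Measurement Output Feedback}
\begin{theorem}\label{thm:ptcor}
Consider the MASs \eqref{agents} under Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] Suppose that all $D_i^\m=0$. A non-oscillatory controller achieving robust PTCOR exists if and only if, for every $i$,
\begin{equation}\label{rankcond}
\rank B_i=\rank C_i^\m=n_i
\end{equation}
and $\Pi_iC_i^\m$ has full row rank. It can then be taken distributed, with gains polynomial in $\mu$ on $[0,T)$.
\item[(b)] For any fixed matrices $D_i^\m$, \eqref{rankcond} remains necessary.
\item[(c)] If some $D_i^\m$ also ranges over an open set, no non-oscillatory controller achieves PTCOR throughout that set.
\end{enumerate}
\end{theorem}

\proofnow
(\textbf{\emph{Sufficiency}}) Let $\gamma=\mu^2$ on $[0,T)$, and let $\gamma$ be any constant afterwards. Use the distributed observer of \cite{SH,Zuo} with this gain:
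\[
\dot\upsilon_i=S_0\upsilon_i+\gamma\textstyle\sum_{j=0}^Na_{ij}(\upsilon_j-\upsilon_i).
\]
Let $H$ be the follower block of the graph Laplacian. Under Assumption~\ref{ass}, $-H$ is Hurwitz \cite{SH}. The stacked errors $\upsilon_i-\upsilon_0$ satisfy $d\tilde\upsilon/d\mu=(-H\otimes I+o(1))\tilde\upsilon$. Hence $\tilde\upsilon=O(e^{-c\mu})$ for some $c>0$.

Fix an agent and drop its index, except on $\upsilon_i$. Add rows to $\Pi$ to obtain a matrix $L$ for which the nominal $LC^\m$ is square and invertible. Pad $R$ with zero rows to obtain $\bar R$. Let $K$ be a right inverse of the nominal $LC^\m B$. Write the minimal polynomial of $S_0$ as $\lambda^\nu-\sum_{j=1}^\nu\phi_j\lambda^{j-1}$, and put $k_j=\binom{\nu+1}{j}$. With $\hat\varepsilon=Ly-\bar R\upsilon_i$, use the internal model controller
\begin{equation}\label{reg}
\begin{aligned}
u&=K(\eta_1-k_1\gamma\hat\varepsilon),\\
\dot\eta_j&=\eta_{j+1}-k_{j+1}\gamma^{j+1}\hat\varepsilon,\qquad 1\le j\le\nu,
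\end{aligned}
\end{equation}
where $\eta_{\nu+1}$ stands for $\sum_j\phi_j\eta_j$.

For a nearby agent, $LC^\m$ is invertible and $G=LC^\m BK$ is close to $I$. The error $\varepsilon=Ly-\bar R\upsilon_0$ satisfies
\[
\dot\varepsilon=\tilde A\varepsilon+G(\eta_1-k_1\gamma\hat\varepsilon)+\tilde E\upsilon_0
\]
with constant matrices $\tilde A,\tilde E$. Put
\[
\tilde\eta_j=\eta_j+G^{-1}\tilde ES_0^{j-1}\upsilon_0,\quad
\zeta=\col(\varepsilon,\gamma^{-1}\tilde\eta_1,\dots,\gamma^{-\nu}\tilde\eta_\nu).
\]
This change of variables removes $\upsilon_0$ and gives
\[
d\zeta/d\mu=(J(G)+o(1))\zeta+O(\|\tilde\upsilon\|).
\]
Here $J(G)$ is continuous in $G$, and $J(I)$ is the block observer companion matrix of $(\lambda+1)^{\nu+1}$. So $J(G)$ is Hurwitz for $G$ near $I$, and $\zeta=O(e^{-c'\mu})$ for some $c'>0$.

Consequently $\tilde\upsilon$, $\varepsilon$, $\tilde\eta_j$ and all the terms $\gamma^j\hat\varepsilon$ tend to zero. The errors remain zero after $T$, because they obey a homogeneous linear system. From then on, all states and inputs are linear functions of the bounded signal $\upsilon_0$. Since $e$ consists of the first components of $\varepsilon$, Definition~\ref{def:ptcor} is satisfied.

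(\textbf{\emph{Necessity}}) Set $\upsilon_0=0$, fix $i$, and keep the other agents nominal. Combine these agents, the network controller and the nominal feedthrough $D_i^\m$ into one system, with input $y_i-D_i^\m u_i$ and output $u_i$. Since the nominal loop is well posed, this system has the form \eqref{ctrl}. Its gains are rational expressions in the original gains, so it is non-oscillatory. By the third requirement of Definition~\ref{def:ptcor}, $x_i\to0$ for all initial states. Corollary~\ref{cor:rank} now gives \eqref{rankcond} and statement (c).

Finally, let $D_i^\m=0$ and suppose that $h\Pi_iC_i^\m=0$ for a row $h\ne0$. Then $he_i=h(\Pi_iF_i^\m-R_i)\upsilon_0$. Since $h\Pi_i\ne0$, this cannot vanish for all $\upsilon_0$ and all nearby $F_i^\m$.
\eproof

\begin{remark}
The same reduction applies to structured uncertainty. Let one agent range over a family of Class S, or over a family given by independently uncertain entries. A non-oscillatory controller can achieve PTCOR on an open set of its parameters only if that family has a common flat output. Help from the other agents does not remove this requirement.
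\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Gain Margin}
Consider a scalar plant with transfer function $kb(\lambda)/a(\lambda)$, where $a,b$ are coprime and $1\le\deg b\le\deg a$. A flat output requires $Q_ua+kQ_yb$ to be a nonzero constant. If this held for two values of $k$, then $Q_yb$ and $Q_ua$ would both be constant, and hence zero.

By Proposition~\ref{prop:S}, a non-oscillatory controller $T$-stabilizes the plant for \emph{at most two values of $k$}. This applies even to $k(\lambda+1)/\lambda^2$, which is minimum phase and has relative degree one. When $b$ is constant, $y$ is a common flat output.

\subsection{An RLC Circuit}
A current $u$ drives a capacitor $C_0$ in parallel with a series branch $(R_0,L_0)$. The capacitor voltage $y$ is measured. With inductor current $i_L$,
\[
C_0\dot y=u-i_L,\qquad L_0\,di_L/dt=y-R_0i_L.
\]
If $C_0$ is known, then $i_L=u-C_0\dot y$ is a common flat output. Small errors in both $R_0$ and $L_0$ can then be tolerated around a dense open set of nominal values, although they move the zero of the plant.

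Now let only $C_0$ vary. Up to a constant factor,
\[
M=\col\big(C_0\lambda(L_0\lambda+R_0)+1,\ L_0\lambda+R_0\big).
\]
If $QM$ is constant for two values of $C_0$, then $Q_u=0$, and then $Q_y=0$. A non-oscillatory controller therefore works for at most two capacitances. Measuring $i_L$ restores a common flat output for all three parameters.

\subsection{Oscillating Gains}
The restriction on the gains cannot be dropped. Consider $\dot x=u$, $y=x+du$, with $d$ unknown. Corollary~\ref{cor:rank}(b) excludes a robust non-oscillatory controller. However, one can alternate between measuring and acting, as in act-and-wait control \cite{Ins}.

Split $[T(1-2^{-k}),T(1-2^{-k-1}))$ into halves of length $h_k$. On the first half use $u=0$ and $\dot z=k(y-z)/h_k$. On the second use $\dot z=0$ and $u=-z/h_k$. Over this interval,
\[
(x,z)\mapsto\big(e^{-k}(x-z),\ x+e^{-k}(z-x)\big).
\]
The product of two consecutive maps has norm $O(e^{-k})$. Hence $x$, $z$ and $u$ tend to zero at $T$ for every $d$.

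\section{Conclusion}\label{sec:con}
For linear controllers with non-oscillatory gains, prescribed-time stabilization on an open set of parameters is equivalent to a common flat output. This has been proved for multivariable plants with independent rank-one parameters and for analytic single-input families. For strictly proper agents it gives an exact test for robust PTCOR, in which the rank condition of \cite{Zuo} is necessary for the whole controller class. The general construction covers a dense open set of nominal parameters and gives no estimate of the robustness radius. Necessity for multi-input plants with repeated or nonlinearly entering parameters remains open.

\end{document}
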